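# Polynomial-Time Estimation in the Hierarchy of Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nested Block Model with $K$ communities and $L$ meta-communities joins the stochastic, degree corrected and popularity adjusted block models in one family. On $n$ nodes, a search over all clusterings estimates its probability matrix with squared error of order $nL+K^2$, up to a logarithm, whereas the bound for spectral methods is $nKL$. This paper asks what can be achieved in polynomial time. We assume that the probability matrix is, entry by entry, within a known constant factor of a rank one matrix. Degrees, sparsity and community sizes are arbitrary, and no separation is required. We construct a polynomial-time estimator which does not know $K$ or $L$ and has squared Hellinger error at most
$$nL+K^2+n\min(K,\sqrt n)$$
times a large power of $\ln n$. When all edge probabilities have the same order, this rate, or the trivial one if it is smaller, cannot be improved beyond logarithms by polynomials of polylogarithmic degree. If, in addition, $L\ge\min(K,\sqrt n)$ or $K\ge n^{3/4}$, the same is true for all estimators. For balanced, well separated communities with comparable edge probabilities and $L\ll K$, the method also clusters almost all nodes without finding the meta-communities.

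**AMS Subject Classification:** Primary: 62H30, 62C20. Secondary: 05C80, 68Q25.

## 1 Introduction

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a simple undirected network whose entries $A_{i,j}$, $i<j$, are independent Bernoulli variables with means $(P_*)_{i,j}$. A block model describes $P_*$ through a function $z$ that assigns every node to one of $K$ communities. In the Stochastic Block Model (SBM), the probability of an edge depends only on the two communities. The Degree Corrected Block Model (DCBM) of Karrer and Newman (2011) gives each node one weight. The Popularity Adjusted Block Model (PABM) of Sengupta and Chen (2018) gives it $K$ weights, one for each community.

Noroozi and Pensky (2022) placed these models in one hierarchy. In their Nested Block Model (NBM), a function $c$ groups the communities into $L$ meta-communities, and
$$P_{i,j}=B_{z(i),z(j)}\,H_{i,c(z(j))}\,H_{j,c(z(i))},\tag{1}$$
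where $B$ is a symmetric $K\times K$ matrix and $H$ is an $n\times L$ matrix of popularities. The cases $L=1$ and $L=K$ are the DCBM and the PABM. Their purpose was to estimate and cluster without first deciding which model holds. Their penalized least squares estimator adapts to $K$ and $L$ and has squared Frobenius error $O((nL+K^2)\ln n)$, but it searches over all clusterings. The tractable procedure that they use in its place has no error bound.

The known tractable methods leave a wide gap. Matrix (1) has rank up to $KL$, so singular value thresholding (Chatterjee, 2015; Xu, 2018) gives the bound $nKL$ in dense networks. For the PABM this is $nK^2$, although least squares attains $nK$ up to a logarithm (Noroozi, Rimal and Pensky, 2021). The guarantees for the PABM in Koo, Tang and Trosset (2023), Yuan et al. (2025) and Bhadra, Tang and Sengupta (2025) rely on a spectral embedding of dimension $K^2$.

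More is known at the bottom of the hierarchy. The minimax rate for the SBM is $K^2+n\ln K$ (Gao, Lu and Zhou, 2015), and for $K\le\sqrt n$ low-degree polynomials cannot essentially improve on $nK$ (Luo and Gao, 2024). The picture changes at $K=\sqrt n$; see Chin et al. (2025), Carpentier, Giraud and Verzelen (2025) and, for Gaussian biclustering, Even, Giraud and Verzelen (2025). Beyond this point one can compare nodes through the inner products of their rows. Zhang, Levina and Zhu (2017) used this idea to obtain an error of order $n^{3/2}$, up to a logarithm. It requires nodes of one community to have similar rows. In the NBM they do not, and a community may even have fewer members than each member has parameters.

We show that, under a bounded ratio condition (Assumption A1 below), popularities nevertheless cost no more than their number. One polynomial-time estimator attains, for all $K$ and $L$ and up to logarithms, the rate
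$$\psi(K,L)=nL+K^2+n\min(K,\sqrt n).\tag{2}$$
The first two terms are unavoidable for any estimator. The last is unavoidable for low-degree polynomials, already in the SBM. The table compares the bounds for dense networks under A1, with logarithms omitted.

| $(K,L)$ | Thresholding of $A$ | Low rank fit of $\ln P_*$ | Theorem 1 | Minimax rate |
|---|---|---|---|---|
| $(n^{1/3},n^{1/3})$ | $n^{5/3}$ | $n^{4/3}$ | $n^{4/3}$ | $n^{4/3}$ |
| $(n^{2/3},n^{1/4})$ | $n^{23/12}$ | $n^{5/3}$ | $n^{3/2}$ | $n^{4/3}$ |
| $(n^{3/4},n^{1/2})$ | $n^{2}$ | $n^{7/4}$ | $n^{3/2}$ | $n^{3/2}$ |

The case $K\le\sqrt n$ rests on a simple observation: the entrywise logarithm of (1) has rank at most $K+2L$. This brings it within the scope of low rank models with a link function (Lafond, 2015; Ma, Ma and Yuan, 2020). The main work concerns $K>\sqrt n$, where neither low rank nor the comparison of rows gives (2).

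## 2 The hierarchy on the logarithmic scale

For $1\le L\le K\le n$, denote by $\mathcal N(K,L)$ the set of matrices (1) with positive $B$ and $H$. Communities may be empty. We do not normalize $H$, since the scaling factors can be absorbed into $B$. Logarithms and exponentials of matrices are taken entrywise.

Let $\mathcal S(K,r)$ be the set of possibly rectangular matrices $\Gamma+\Lambda$ with the following properties. The rank of $\Lambda$ is at most $r$, and $\Gamma$ is constant on the blocks of some partitions of the rows and of the columns into at most $K$ groups each. For $K=0$, we set $\Gamma=0$. The logarithm of each popularity factor in (1) has rank at most $L$, so
$$P\in\mathcal N(K,L)\quad\Longrightarrow\quad \ln P\in\mathcal S(K,2L)\subset\mathcal S(0,K+2L).\tag{3}$$
Hence the rows of $\ln P$ lie on $K$ *parallel* flats of dimension at most $2L$. We impose the following assumption.

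**A1.** There are $\theta_1,\dots,\theta_n>0$ and a known $\kappa\ge2$ such that $\kappa^{-1}\theta_i\theta_j\le (P_*)_{i,j}\le\min(1,\kappa\,\theta_i\theta_j)$ for all $i,j$.

An NBM satisfies A1 if the ratios $B_{k,l}/B_{k',l'}$ and $H_{i,l}/H_{i,l'}$ are bounded. The weights of different nodes need not be comparable.

Throughout, $n\ge8$, and $C$ and $c_0$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $X_i$ for the $i$-th row of $X$. Put
$$b=\ln(64\kappa^4),\qquad \lambda=\lceil C_0e^{8b}\ln n\rceil,$$
where the absolute constant $C_0$ is large enough to absorb the numerical factors below. A *$k$-averaging* is the orthogonal projector $\Pi$ onto the span of the indicators of at most $k$ disjoint sets, called cells. Thus, $\Pi X$ replaces each row by the mean of its cell, and each row outside the cells by zero. Coordinate projectors are averagings. Running times refer to real arithmetic with exact singular value decompositions.

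## 3 Error bounds for estimation

Since degrees may differ by orders of magnitude, we measure the estimation and approximation errors by
$$\mathcal H(\hat P,P_*)=\sum_{i\ne j}\Big(\sqrt{\hat P_{i,j}}-\sqrt{(P_*)_{i,j}}\Big)^2,\qquad \mathcal D(P,P_*)=\sum_{i\ne j}(P_*)_{i,j}\ln^2\frac{P_{i,j}}{(P_*)_{i,j}}.$$
These two discrepancies have the same order when their arguments have bounded ratios.

**Theorem 1.** *There is a randomized polynomial-time algorithm, with input $A$ and $\kappa$ only, with the following property. If $P_*$ satisfies A1, then, with probability at least $1-1/n$, its output $\hat P$ satisfies*
$$\mathcal H(\hat P,P_*)\le(\kappa\ln n)^{C}\min_{1\le L\le K\le n}\ \inf_{P\in\mathcal N(K,L)}\big[\mathcal D(P,P_*)+\psi(K,L)\big].\tag{4}$$

The matrix $P_*$ need not follow a block model. For the lower bounds, let $0<\rho\le1/4$, and let $\mathcal N_\rho(K,L)$ consist of the matrices in $\mathcal N(K,L)$ with all entries in $[\rho/2,2\rho]$. Define
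$$\mathrm{Risk}(\hat P)=\sup_{P_*\in\mathcal N_\rho(K,L)}\mathbb E\sum_{i\ne j}\big(\hat P_{i,j}-(P_*)_{i,j}\big)^2 .$$
After truncation to $[\rho/2,2\rho]$, the estimator of Theorem 1 with $\kappa=2$ satisfies
$$\mathrm{Risk}(\hat P)\le(\ln n)^C\min\{\rho\,\psi(K,L),\ \rho^2n^2\}.\tag{5}$$

**Theorem 2.** *(i) Every estimator satisfies $\mathrm{Risk}(\hat P)\ge c_0\min\{\rho(nL+K^2),\ \rho^2n^2\}$.*

*(ii) If the entries of $\hat P$ are polynomials of degree at most $D\ge1$ in the entries of $A$, then $\mathrm{Risk}(\hat P)\ge c_0D^{-8}\min\{\rho\,\psi(K,L),\ \rho^2n^2\}$.*

By part (i), bound (5) is minimax up to logarithms if $L\ge\min(K,\sqrt n)$ or $K\ge n^{3/4}$. This covers the PABM with any number of communities.

**Remark 1. The meaning of part (ii).** Failure of polynomials of polylogarithmic degree is the usual evidence of computational hardness (Schramm and Wein, 2022). It is not a proof of hardness for all polynomial-time algorithms, and our estimator is not itself a polynomial. The hard instances in part (ii) are SBMs. For dense networks, a bound of this type is due to Luo and Gao (2024). We use a different prior in order to remain in $\mathcal N_\rho(K,L)$ at every density.

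## 4 Detectability of communities

By (3), the rows of one community coincide once a common subspace is projected out. This subspace need not be close to the leading principal directions, which may describe differences between communities. We look for it among the differences of nearby rows, passing from coarse scales to fine ones. Nearby rows are grouped by the ball growing method of Awerbuch (1985).

**Lemma 1.** *Given at most $n$ points in a Euclidean space, a gap $\delta>0$ and $\eta\in(0,1]$, one can find, in polynomial time, disjoint groups that retain a fraction at least $1/(1+\eta)$ of the points. Points of different groups are more than $\delta$ apart. Each group lies within distance $2\delta\eta^{-1}\ln n$ of one of its points, called its center.*

**Algorithm 1. Removal of popularities**

**Input:** Vectors $x_1,\dots,x_m$, $m\le n$, of norm at most $b\sqrt n$; rank $r\ge1$; radius $\varepsilon\ge n^{-1/2}$.

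**Output:** An orthogonal projector $J$.

**Steps:** Set $J=I$ and $t_0=\lceil\log_2(bn)\rceil$. For $\delta=2^{t_0+1}\varepsilon,\ 2^{t_0}\varepsilon,\dots,4\varepsilon$:

1. Apply Lemma 1 to the points $Jx_i$ with gap $2\delta$ and $\eta=\lambda^{-2}$. For each retained $i$, put $y_i=J(x_i-x_{a(i)})$, where $a(i)$ is the center of its group.
2. Subtract from $J$ the projector onto the $\lambda^8r$ leading eigenvectors of $\sum_i y_iy_i^T$, omitting those with eigenvalue zero.

**Lemma 2.** *The output of Algorithm 1 satisfies $\mathrm{rank}(I-J)\le\lambda^9r$. Let $V$ be a subspace of dimension at most $r$, let $z$ be any labeling, and suppose that $x_i$ is within distance $\varepsilon$ of a flat $\mu_{z(i)}+V$ for all $i$ in a set $U$. Then there are vectors $\nu_k$ such that $\|Jx_i-\nu_{z(i)}\|\le2\varepsilon$ for all but $m/\lambda$ indices $i\in U$.*

Lemma 2 is the main tool behind Theorem 1. It also yields clustering under the following assumption.

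**A2.** Matrix $P_*$ has the form (1) with positive $B$ and $H$, and its entries lie in $[\rho/\kappa,\kappa\rho]$ for some $\rho\le1$. All community sizes lie in $[n/(\kappa K),\kappa n/K]$. All but $s$ singular values of $\ln B$ are at least $\sigma$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let A2 hold with known $K,L,\rho,\kappa$, and let*
$$\rho\,\sigma^2n^2/K\ge(\kappa\ln n)^C\,\psi(K,L).\tag{6}$$
*Then a randomized polynomial-time algorithm returns a partition which, with probability at least $1-1/n$, coincides with the true one after removal of a fraction of the nodes not exceeding*
$$\frac1{\ln n}+\frac{6\kappa\,[\,s+(\kappa\ln n)^CL\,]}{K}.$$

**Remark 2. Two examples.** Let $\kappa$ be bounded and $L\ln^Cn=o(K)$. If $B$ equals $p$ on the diagonal and $q$ elsewhere, then one can take $s=1$, and (6) holds when $n\rho\ln^2(p/q)\ge K^2\ln^Cn$. Up to logarithms, this is the Kesten–Stigum condition for the SBM, although $H$ is unknown and is restricted only by A2.

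If $\ln(B/\rho)$ is a symmetric Hadamard matrix, one can take $s=1$ and $\sigma=\sqrt K$. With $K=n^{3/4}$ and $L=\sqrt n$, an average degree of $\sqrt n\ln^Cn$ then suffices. Here each community has far fewer than $L$ nodes, so the linear independence of the popularity vectors assumed by Noroozi and Pensky (2022) cannot hold.

## 5 Implementation of estimation

We first consider a rectangular problem. A matrix $Y$, with at most $n$ rows and columns, has independent entries in $[0,v]$, where $v\ge1$ is known. Its mean is $\mathbb EY=\exp\Theta_*$, and the entries of $\Theta_*$ lie in $[-b,b]$. Put
$$\chi(0,r)=nr,\qquad \chi(K,r)=nr+K^2+n^{3/2}\quad(K\ge1).$$
Our goal is a squared error of about $v\chi(K,r)$ when $\Theta_*\in\mathcal S(K,r)$. We need two deterministic polynomial-time subroutines. The first is an approximate projection onto $\mathcal S(K,r)$.

**Lemma 3.** *Given $\Theta$ with entries in $[-b,b]$, integers $K,r\ge1$ and $\Delta\ge1$, one can compute $\lambda K$-averagings $\tilde\Pi_1,\tilde\Pi_2$ and a decomposition*
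$$\Theta=\tilde\Pi_1\Theta\tilde\Pi_2+\tilde\Lambda+R,\qquad\mathrm{rank}\,\tilde\Lambda\le\lambda^{10}r.$$
*If the squared distance from $\Theta$ to $\mathcal S(K,r)$ is less than $\Delta$, then the cells cover all rows and columns, and $\|R\|^2\le\lambda\Delta$.*

The second finds weak cluster structure from the inner products of *distinct* rows. This restriction matters, because a Bernoulli observation gives no unbiased estimate of its squared mean.

**Lemma 4.** *Let $1/n\le g\le1/\lambda$, and let $X$ be an unknown matrix with at most $n$ rows and $\|X\|^2\le E$. Given $g,E,k$ and the products $\langle X_i,X_{i'}\rangle$, $i\ne i'$, up to errors $g^9E/n$, one can compute a $k$-averaging $\hat\Pi$ with the following property. If $\|\Pi X\|^2\ge gE$ for some $k$-averaging $\Pi$ whose cells all have size at least $g^{-13}$, then $\|\hat\Pi X\|^2\ge g^9E$.*

Lemma 3 loses a factor $\lambda$, which would destroy the progress of a gradient step. Therefore, we never project the iterate, and use both lemmas only to propose directions. The pairing of two approximate projections resembles the method of Hegde, Indyk and Schmidt (2015). Greedy fitting followed by a complexity penalty goes back at least to Barron et al. (2008).

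For given $K\ge0$ and $r\ge1$, set
$$\gamma=\lambda^{-31},\quad \bar K=\lambda\gamma^{-13}K,\quad\bar r=\lambda^{11}r,\quad T=\gamma^{-12},\quad p=\gamma^{27}.$$
A *fresh sample* at the iterate $\Theta$ is obtained by reading, independently with probability $p$, each entry of $Y$ that has not yet been read in the current run. The sample $\hat G$ equals $p^{-1}(Y_{i,j}e^{-\Theta_{i,j}}-1)$ at the entries just read, and zero elsewhere. We use three types of orthogonal projectors $\mathcal P$ on the space of matrices:

- **(a)** $X\mapsto XF$, where $F$ is an orthogonal projector of rank at most $\bar r$.
- **(b)** For a given matrix $R$, each row of $X$ is projected onto the span of one row of $R$, chosen separately for each row of $X$. If $K=0$, the whole matrix $X$ is instead projected onto the span of $R$.
- **(c)** $X\mapsto\Pi X\Pi'$, where $\Pi$ and $\Pi'$ are $\bar K$-averagings. This type is used only if $K\ge1$.

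The norm $\|\mathcal PX\|$ can be maximized over type (a) by the singular value decomposition, and over type (b) row by row.

**Algorithm 2. Estimation for given $K$ and $r$**

**Input:** $Y,K,r$.

**Output:** The final iterate $\hat\Theta_{K,r}$.

**Steps:** Start from $\Theta=0$ and repeat $T$ times:

1. Draw fresh samples $\hat G_1$ and then $\hat G_2$. Start a list with all projectors of type (a). If $K=0$, let $R$ be the residual of the best rank $r$ approximation of $\Theta$, list its projector of type (b), and go to step 5.
2. For each power of two $E\in[1,\lambda n^2]$, apply Lemma 3 with $\Delta=\lambda E$, and list the projectors of type (b) for the resulting $R$. Also apply Lemma 4 to the inner products of the columns of $\hat G_1$, with $(g,k)=(1/\lambda,K)$, and call the result $\hat\Pi_2$.
3. For each such $E$ and each $\Pi'\in\{\tilde\Pi_2,\hat\Pi_2\}$, list $X\mapsto\Pi X\Pi'$ for two choices of $\Pi$. The first comes from Lemma 4 applied to the inner products of the rows of $\hat G_2\Pi'$, with $(g,k)=(\gamma,\lambda K)$. The second is the coordinate projector onto the $\bar K$ longest rows of $\hat G_2\Pi'$, or onto all rows if there are fewer.
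4. Repeat steps 2 and 3 with rows and columns interchanged.
5. Choose the listed $\mathcal P$ that maximizes $\|\mathcal P\hat G_2\|$. Replace $\Theta$ by $\Theta+e^{-2b}\mathcal P\hat G_2$, truncated entrywise to $[-b,b]$.

An update is specified by two rank $\bar r$ factors, by its coefficients on the normalized rows of $R$ (on $R$ itself if $K=0$), or by its block values. We round these numbers to multiples of $n^{-20}$. Define
$$\ell(K,r)=\lambda T(n\bar r+\bar K^2),\qquad \mathrm{Pen}(K,r)=\lambda v\,\ell(K,r).$$
Among the outputs $\hat\Theta_{K,r}$ with $v\chi(K,r)\le n^2$, let $\hat\Theta$ minimize
$$\sum_{i,j}\big(Y_{i,j}e^{-\Theta_{i,j}}+\Theta_{i,j}\big)+\mathrm{Pen}(K,r).\tag{7}$$
If there is no such pair $(K,r)$, set $\hat\Theta=0$. It remains to cut the network into rectangular problems.

**Algorithm 3. Estimation of the probability matrix**

**Input:** $A,\kappa$.

**Output:** $\hat P$.

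**Steps:** If the network has fewer than $\lambda n$ edges, return $0$. Otherwise, carry out steps 1–3 independently $\lambda$ times, and then step 4.

1. Assign every node, uniformly at random, to one of three sets $U_1,U_2,U_3$. Put $d_i=\sum_{j\in U_3}A_{i,j}$ and $m_3=\sum_{i\in U_3}d_i$.
2. For $i\notin U_3$ with $d_i<\lambda$, estimate row and column $i$ by zero. For the other $i\notin U_3$, let $\hat\theta_i$ be $d_i/\sqrt{\max(m_3,1)}$ rounded down to a power of two. Split $U_1$ and $U_2$ into classes with a common value of $\hat\theta_i$.
3. On each block formed by a class of $U_1$ and a class of $U_2$, put $\varrho=\hat\theta_i\hat\theta_j$, $Y=A/\varrho$ and $v=\max(1,1/\varrho)$. Estimate the block by $\min(1,\varrho\exp\hat\Theta)$.
4. For $i<j$, take $\hat P_{i,j}=\hat P_{j,i}$ from the first repetition with $i\in U_1$ and $j\in U_2$. Set all remaining entries to zero.

## 6 Discussion

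For networks with comparable edge probabilities, Theorems 1 and 2 indicate that the whole computational cost of the hierarchy is already present in the SBM. For $K\le\sqrt n$, the rate (2) is of order $nK$ at every level, so the parsimony of the NBM gives no gain in the worst case. For $K>\sqrt n$, the intermediate levels are easier than the PABM whenever $L\ll K\ll n$. The proof uses only (3), so it also applies when the popularities are replaced by any effects that have low rank on the logarithmic scale.

The results have three limitations. The exponent $C$ produced by the proof is in the thousands, so Theorem 1 determines powers of $n$ and does not provide a practical procedure. Assumption A1 excludes zero probabilities, and the bound deteriorates when the entries of $B$ have different orders. Finally, we do not recover the meta-communities, which need not be identifiable under our assumptions.

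## 7 Proofs

### 7.1 Proof of Theorem 1

We may assume that $n$ exceeds any fixed power of $\lambda$, since otherwise $\hat P=0$ satisfies (4). The algorithms then run in polynomial time. We use fewer than $n^8$ concentration bounds, each with failure probability at most $n^{-10}$, and work on the event where all of them hold.

Consider one run of Algorithm 2, with $\chi=\chi(K,r)$ and $v\chi\le n^2$. Fix $\Gamma+\Lambda\in\mathcal S(K,r)$ and put $R_*=\Theta_*-\Gamma-\Lambda$. For an iterate $\Theta$, denote
$$W=\Theta_*-\Theta,\qquad G=\exp W-1,\qquad\Phi(\Theta)=\sum_{i,j}\big(e^{W_{i,j}}-1-W_{i,j}\big).$$
Since $|W_{i,j}|\le2b$, the quantities $\|W\|^2$, $\|G\|^2$ and $\Phi(\Theta)$ are within a factor $2e^{6b}$ of each other.

**Step 1. Stochastic errors.** Let $\mathcal R$ be the set of all matrices that can be reached from $0$ by at most $T$ rounded updates. Given the current iterate, an update is determined by $O(n\bar r+\bar K^2)$ indices and rounded numbers, each of which takes at most $n^C$ values. Indeed, in type (b) the matrix $R$ is determined by the iterate, by $E$ and by the orientation. Hence $\mathcal R$ is a nonrandom set with $\ln|\mathcal R|\le\ell(K,r)\le\lambda^C\chi$.

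The conditional mean $\bar G_a$ of the sample $\hat G_a$, $a=1,2$, equals $G$ with the previously read entries set to zero. Over the whole run, each entry is read independently with probability at most $2Tp=2\gamma^{15}$. Bernstein's inequality and a union bound over $\mathcal R$ give, in every round,
$$\|G-\bar G_a\|^2\le4\gamma^{15}\|G\|^2+\lambda^C\chi.$$
Let $\tau=\lambda^{C_1}(\|R_*\|^2+v\chi)$, where the absolute constant $C_1$ is large enough. Suppose that $\|G\|^2\ge\tau$, and let $E$ be the power of two with $E/2<\|G\|^2\le E$. By the last display and Lemma 6 in Section 7.4,
$$\|G-\bar G_a\|\le\gamma^7\sqrt E,\qquad\|\mathcal P(\hat G_2-\bar G_2)\|\le\gamma^7\sqrt E\tag{8}$$
for all $\mathcal P$ of types (a)–(c). The inner products used in steps 2–4 differ from those of $\bar G_1$ and $\bar G_2\Pi'$ by at most $\gamma^9E/n$. Moreover, $\|R_*\|\le\gamma\sqrt E$ and $e^{4b}\bar K^2\le\gamma E$.

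**Step 2. A direction of descent.** We claim that, if $\|G\|^2\ge\tau$, then some listed projector satisfies
$$\|\mathcal P\hat G_2\|\ge\gamma^5\sqrt E.\tag{9}$$
Let $\beta$ be the maximum of $\|\mathcal PG\|$ over the listed projectors of types (a) and (b). By (8), the claim holds if $\beta\ge\lambda^{-15}\sqrt E$.

If $K=0$, write $\Theta=\tilde\Lambda+R$, where $\tilde\Lambda$ is the best rank $r$ approximation. Then $\|R\|\le\|W\|+\|R_*\|\le\lambda\sqrt E$. The matrix $\Lambda-\tilde\Lambda=W-R_*+R$ has rank at most $2r$ and norm at most $2\lambda\sqrt E$. Therefore,
$$e^{-2b}E/2\le\langle G,W\rangle=\langle G,\Lambda-\tilde\Lambda\rangle+\langle G,R_*\rangle-\langle G,R\rangle\le\gamma E+3\lambda\beta\sqrt E,$$
and the claim follows.

Now let $K\ge1$ and $\beta<\lambda^{-15}\sqrt E$. Let $\Pi_1,\Pi_2$ be the averagings over the row and column groups of $\Gamma$. We first show that, possibly after interchanging rows and columns,
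$$\|\Pi G\Pi'\|\ge\lambda^{-15}\sqrt E\quad\text{for some $\lambda K$-averaging $\Pi$ and some }\Pi'\in\{\tilde\Pi_2,\hat\Pi_2\}.\tag{10}$$

*Case 1: $\|(I-\Pi_1)G\|>\lambda^{-5}\sqrt E$, or the same holds for columns.* By symmetry, consider rows. The map $x\mapsto e^x-1$ is increasing, with slope at most $e^{2b}$ on $[-2b,2b]$. Summing over the cells $Q$ of $\Pi_1$, we obtain
$$\langle G,(I-\Pi_1)W\rangle=\sum_Q\frac1{2|Q|}\sum_{i,i'\in Q}\langle G_i-G_{i'},W_i-W_{i'}\rangle\ge e^{-2b}\|(I-\Pi_1)G\|^2\ge\lambda^{-11}E.\tag{11}$$
Since $\|W-R_*\|^2<\lambda E$, Lemma 3 gives $\|R\|\le\lambda\sqrt E$. With $\tilde\Gamma=\tilde\Pi_1\Theta\tilde\Pi_2$ and $\Lambda'=\Lambda-\tilde\Lambda$, define
$$M=(I-\Pi_1)(\Lambda'-\tilde\Gamma)=(I-\Pi_1)(W-R_*+R).$$
Then $\|M\|\le2\lambda\sqrt E$. Let $F$ be the projector onto the span of the rows of $\Lambda'$ and $\Lambda'\tilde\Pi_2$. It has rank at most $\bar r$ and commutes with $\tilde\Pi_2$. Write
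$$(I-\Pi_1)W=(I-\Pi_1)R_*-R+\Pi_1R+MF+M(I-F).$$
The inner product of $G$ with the first term is at most $\gamma E$, and with the fourth it is at most $\beta\|M\|$.

For the second and third terms, let $\beta_i$ be the largest length of the projection of $G_i$ onto a row of $R$. Then $\sum_i\beta_i^2\le\beta^2$ and $|\langle G_i,R_{i'}\rangle|\le\beta_i\|R_{i'}\|$ for all $i,i'$. Both $I$ and $\Pi_1$ have nonnegative entries and operator norm one. Hence each of these two terms contributes at most $\beta\|R\|$.

The last term equals $(\Pi_1-I)\tilde\Gamma(I-F)$. It is unchanged by right multiplication by $\tilde\Pi_2$. Each of its rows is the difference of a vector determined by the cell of $\Pi_1$ and a vector determined by the cell of $\tilde\Pi_1$. By Lemma 5 in Section 7.4, its inner product with $G$ is at most $\lambda^2\|M\|\max_\Pi\|\Pi G\tilde\Pi_2\|$, where the maximum is over $\lambda K$-averagings.

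If (10) failed, the five bounds would add up to at most $3\lambda^{-12}E$. This contradicts (11).

*Case 2: both $\|(I-\Pi_1)G\|$ and $\|G(I-\Pi_2)\|$ are at most $\lambda^{-5}\sqrt E$.* Then $\|\Pi_1G\Pi_2\|^2\ge E/3$. Call a cell small if it has fewer than $\lambda^{13}$ elements. The blocks formed by two small cells contribute at most $e^{4b}\bar K^2\le\gamma E$. Hence the large cells on one of the two sides carry at least $E/8$. By symmetry, suppose that these are column cells.

By (8), Lemma 4 applies to the columns of $\bar G_1$ and gives $\|\bar G_1\hat\Pi_2\|^2\ge\lambda^{-9}E$. Consequently,
$$\|\Pi_1G\hat\Pi_2\|\ge(\lambda^{-9/2}-\gamma^7-\lambda^{-5})\sqrt E,$$
which proves (10) in this case.

It remains to derive (9). By (8) and (10), $\|\Pi\bar G_2\Pi'\|^2\ge2\gamma E$. If the cells of $\Pi$ of size at least $\gamma^{-13}$ carry at least $\gamma E$, then Lemma 4 returns $\hat\Pi$ with $\|\hat\Pi\bar G_2\Pi'\|^2\ge\gamma^9E$, and (9) follows from (8). Otherwise, a set of at most $\bar K$ rows of $\bar G_2\Pi'$ has squared norm at least $\gamma E$. By (8), the $\bar K$ longest rows of $\hat G_2\Pi'$ then have norm at least $(\gamma^{1/2}-\gamma^7)\sqrt E$, and (9) holds again.

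**Step 3. Convergence.** The gradient of $\Phi$ is $-G$, and each summand has second derivative at most $e^{2b}$ on $[-b,b]$. Extend the summands linearly outside this interval. They are convex and attain their minima in the interval, so truncation does not increase them. For any matrix $X$, the truncated update $\Theta'$ of $\Theta+e^{-2b}X$ therefore satisfies
$$\Phi(\Theta')\le\Phi(\Theta)+\tfrac12e^{-2b}\big(\|G-X\|^2-\|G\|^2\big).$$
For $X=\mathcal P\hat G_2$, the expression in parentheses equals $\|\mathcal P(\hat G_2-G)\|^2-\|\mathcal PG\|^2$. Rounding changes it by at most $1$.

If $\|G\|^2\ge\tau$, then (8) and (9) bound this expression by $-\gamma^{10}E/4$, so that $\Phi(\Theta')\le(1-\gamma^{11})\Phi(\Theta)$. If $\|G\|^2<\tau$, then Lemma 6 and $\|G-\bar G_2\|\le\|G\|$ give $\Phi(\Theta')\le\lambda\tau$. Since $\Phi(0)\le\lambda n^2$ and $T=\gamma^{-12}$, we conclude that
$$\Phi(\hat\Theta_{K,r})\le\lambda\tau.\tag{12}$$

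**Step 4. Choice of $K$ and $r$.** Let $\hat\Phi(\Theta)$ be the sum in (7). For fixed $\Theta$, the difference $\hat\Phi(\Theta)-\hat\Phi(\Theta_*)$ has mean $\Phi(\Theta)$ and variance at most $ve^b\|G\|^2\le2ve^{7b}\Phi(\Theta)$. Its centered summands are bounded by $ve^b$. By Bernstein's inequality and a union bound over each set $\mathcal R$, every output $\Theta=\hat\Theta_{K,r}$ satisfies
$$|\hat\Phi(\Theta)-\hat\Phi(\Theta_*)-\Phi(\Theta)|\le\Phi(\Theta)/2+\mathrm{Pen}(K,r).$$
Hence $\Phi(\hat\Theta)\le3\Phi(\hat\Theta_{K,r})+4\,\mathrm{Pen}(K,r)$. Together with (12), this yields
$$\|\hat\Theta-\Theta_*\|^2\le\lambda^C\Big[\inf_{\Theta\in\mathcal S(K,r)}\|\Theta-\Theta_*\|^2+v\chi(K,r)\Big].\tag{13}$$
If $v\chi(K,r)>n^2$, then (13) is trivial. Thus it holds for all $K\ge0$ and $r\ge1$.

**Step 5. Return to the network.** If Algorithm 3 returns zero at the outset, then the Chernoff bound gives $\sum_{i\ne j}(P_*)_{i,j}\le4\lambda n$, and (4) holds. Otherwise this sum is at least $\lambda n$. In that case $S=\sum_i\theta_i\ge\sqrt{\lambda n/\kappa}$, while $\theta_i\le\sqrt\kappa$ by A1.

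In each repetition, put $S_3=\sum_{j\in U_3}\theta_j$. Chernoff bounds give
$$S_3\ge S/4,\qquad S_3^2/(4\kappa)\le m_3\le2\kappa S_3^2.$$
For $i\notin U_3$, they also show that $d_i\ge\lambda$ implies $\mathbb Ed_i/2\le d_i\le2\mathbb Ed_i$, and that $d_i<\lambda$ implies $\mathbb Ed_i\le2\lambda$. Here $\mathbb Ed_i$ is within a factor $\kappa$ of $\theta_iS_3$.

A node with $d_i<\lambda$ thus has expected degree at most $\kappa\theta_iS\le8\kappa^2\lambda$. Such nodes contribute at most $\lambda^2n$ to the loss. For the other nodes, $\hat\theta_i$ is within a factor $8\kappa^{3/2}$ of $\theta_i$. Hence, on each block, $\Theta_*=\ln(P_*/\varrho)$ has entries in $[-b,b]$, and $\varrho v\le e^b$.

The classes do not depend on the edges between $U_1$ and $U_2$, so (13) applies conditionally on them. Let $P\in\mathcal N(K,L)$, and compare $\Theta_*$ with the corresponding block of $\ln(P/\varrho)$. By (3), and since $\min\{\chi(K,2L),\chi(0,K+2L)\}\le2\psi(K,L)$, the loss on the block is at most
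$$\varrho e^b\|\hat\Theta-\Theta_*\|^2\le\lambda^C\big[\mathcal D(P,P_*)+\psi(K,L)\big].$$
There are $O(\lambda\ln^2n)$ blocks in all. A given pair $i<j$ is missed by every repetition with probability $(8/9)^\lambda\le n^{-10}$. Summation proves (4). ∎

### 7.2 Proof of Theorem 2

**Part (i).** We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If laws indexed by $\omega\in\{0,1\}^N$ have Kullback–Leibler divergence at most $1$ between neighbors, then, for some $\omega$, any estimator errs in at least $c_0N$ coordinates on average. In $\mathcal N_\rho(K,L)$, changing $u$ entries by $O(\rho\delta)$ produces divergence $O(u\rho\delta^2)$.

For $K\ge2$, take nearly equal communities, $H\equiv1$, $B_{k,k}=\rho$, and $B_{k,l}=\rho(1+\delta\omega_{k,l})$ for $k<l$. Each coordinate of $\omega$ controls its own block of order $n^2/K^2$ entries. With $\delta^2=c_0\min\{1,K^2/(\rho n^2)\}$, the risk is at least $c_0\rho^2\delta^2n^2$.

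Next, let $L'=\min(L,\lfloor n/2\rfloor)$. Divide the nodes into two halves, and spread each half evenly over $L'$ communities, each of which is its own meta-community. Take $B\equiv\rho$, with $H_{i,l}=1+\delta\omega_{i,l}$ on the first half and $H_{i,l}=1$ on the second. The coordinate $\omega_{i,l}$ affects $O(n/L')$ entries. It alone determines the entries between node $i$ and the second half of community $l$. With $\delta^2=c_0\min\{1,L'/(\rho n)\}$, the risk is again at least $c_0\rho^2\delta^2n^2$. The two bounds prove (i).

**Part (ii).** Let $k=\min(K,\lfloor\sqrt n\rfloor)$. In view of (i), we may assume that $k$ exceeds a large absolute constant, and it suffices to obtain the bound $c_0D^{-8}\min(\rho nk,\rho^2n^2)$. Fix a symmetric matrix $\omega\in\{-1,1\}^{k\times k}$, draw independent uniform labels $z(i)$, and put
$$P_{i,j}=\rho(1+\delta x_{i,j}),\qquad x_{i,j}=\omega_{z(i),z(j)},\qquad 4\delta^2=\min\{1,\epsilon k/(\rho n)\},\qquad\epsilon=(8D)^{-8}/2.$$

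We use the bound of Schramm and Wein (2022) for binary observations, restated as Proposition 1 in Luo and Gao (2024). If all Bernoulli means lie in $[\tau_0,\tau_1]\subset(0,1)$, $x$ is a function of these means, and $f$ has degree at most $D$, then
$$\mathbb E(f(A)-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}\frac{\mathrm{cum}\big(x,(P_{i,j})_{\{i,j\}\in\alpha}\big)^2}{[\tau_0(1-\tau_1)]^{|\alpha|}}.$$
Here $\alpha$ runs over sets of pairs, and $\mathrm{cum}$ is the joint cumulant. For $x=x_{1,2}$, the right-hand side is at least $1-\Sigma(\omega)$, where
$$\Sigma(\omega)=\sum_{|\alpha|\le D}(\epsilon k/n)^{|\alpha|}\,\mathrm{cum}_\alpha^2,\qquad \mathrm{cum}_\alpha=\mathrm{cum}\big(x_{1,2},(x_{i,j})_{\{i,j\}\in\alpha}\big).$$

We average $\Sigma(\omega)$ over uniformly random $\omega$. Let the multigraph formed by $\alpha$ and the edge $\{1,2\}$ have $m=|\alpha|+1$ edges and $u$ vertices. The cumulant vanishes unless this multigraph is connected, in which case $u\le m+1$.

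By the moment formula for cumulants, $\mathrm{cum}_\alpha$ is a linear combination of products of moments, and the absolute values of the coefficients sum to at most $m^m$. Moments factor over connected components. Hence each product corresponds to a partition of the edges into connected pieces with $u_1,\dots,u_q$ vertices, where $\sum_j(u_j-1)\ge u-1$.

Take two disjoint copies of every piece, and label the resulting $N=2\sum_ju_j\le4m$ vertices independently. The average over $\omega$ of the squared product equals the probability that each unordered pair of labels occurs on an even number of the $2m$ edges. On this event, the graph induced on the labels has at most $m$ edges and $2q$ components, so at most $m+2q$ labels occur. The probability is therefore at most
$$N^Nk^{m+2q-N}\le(4m)^{4m}k^{m+2-2u}.$$
There are at most $n^{u-2}(2m)^{2m}$ sets $\alpha$ with given $m$ and $u$. Since $k^2\le n$,
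$$\mathbb E_\omega\Sigma(\omega)\le\frac1k\sum_{m=1}^{D+1}\sum_{u=2}^{m+1}(4m)^{8m}\epsilon^{m-1}\Big(\frac{k^2}n\Big)^{m+1-u}\le\frac1k\sum_{m\ge1}m(4m)^82^{1-m}\le\frac12 .$$
Fix $\omega$ with $\Sigma(\omega)\le1/2$. By exchangeability, every off-diagonal entry of $P$ is then estimated with mean squared error at least $\rho^2\delta^2/2$. The prior is supported on $\mathcal N_\rho(K,L)$, and (ii) follows. ∎

### 7.3 Proofs of Lemmas 1 and 2 and of Theorem 3

**Proof of Lemma 1.** Pick a remaining point, and let $N_t$ be the number of remaining points within distance $t\delta$ of it. Take the smallest integer $t\ge0$ with $N_{t+1}\le(1+\eta)N_t$. Since $(1+\eta)^t\le n$, we have $t\le2\eta^{-1}\ln n$. Make the ball of radius $t\delta$ a group, remove the ball of radius $(t+1)\delta$, and repeat. ∎

**Proof of Lemma 2.** There are $t_0\le\lambda/2$ passes, which gives the bound on the rank. We maintain a set of good indices in $U$ such that, at the start of the pass with scale $\delta$,
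$$\|Jx_i-\nu_{z(i)}\|\le\delta\quad\text{for all good } i$$
and some vectors $\nu_k$. Initially this holds on all of $U$ with $\nu_k=0$.

Consider one pass, and denote the new projector by $J'$. Discard the indices that Lemma 1 does not retain; there are at most $m/\lambda^2$ of them. Good points with label $k$ are within $2\delta$ of each other, so those retained lie in one group, with center $a_k$.

Since $\|y_i\|\le\lambda^3\delta/4$, every eigenvalue of $\sum_iJ'y_iy_i^TJ'$ is at most $m\lambda^6\delta^2/(16\lambda^8r)$. If $F$ is the projector onto $J'V$, then
$$\sum_i\|FJ'y_i\|^2\le m\delta^2/(16\lambda^2).$$
Discard the indices with $\|FJ'y_i\|>\delta/4$; again there are at most $m/\lambda^2$ of them. For a remaining good index with label $k$, write $x_i=\mu_k+v_i+e_i$, where $v_i\in V$ and $\|e_i\|\le\varepsilon$. Then
$$J'x_i=\big[J'x_{a_k}+(I-F)J'(\mu_k-x_{a_k})\big]+(I-F)J'e_i+FJ'y_i.$$
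The bracket depends only on $k$, and the other two terms have total norm at most $\varepsilon+\delta/4\le\delta/2$. This restores the invariant. After the last pass, the radius is $2\varepsilon$, and at most $2t_0m/\lambda^2\le m/\lambda$ indices have been discarded. ∎

**Proof of Theorem 3.** Truncate the estimator of Theorem 1 to $[\rho/\kappa,\kappa\rho]$, and let $x_i$ be the rows of $\ln(\hat P/\rho)$. By (4), this matrix is within squared distance $\Delta=\lambda^C\psi(K,L)/\rho$ of $\ln(P_*/\rho)$. The rows of the latter lie on the flats $\mu_k+V$, where $\mu_k=(\ln B_{k,z(j)})_{j\le n}$ and $\dim V\le2L$.

Run Algorithm 1 with $r=2L$ and $\varepsilon^2=\lambda\Delta/n$. Then apply Lemma 1 to the points $Jx_i$ with gap $4\varepsilon$ and $\eta=1/\lambda$. Return the resulting groups, with the remaining nodes as singletons.

Call a node good if $x_i$ is within $\varepsilon$ of its flat, the conclusion of Lemma 2 holds for it, and it is retained. All but $3n/\lambda\le n/\ln n$ nodes are good. The good nodes of one community lie in one group.

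Call a community merged if its good nodes share a group with good nodes of another community. Within each group, form as many disjoint pairs of such communities as possible. If there are $q$ pairs in all, then at most $3q$ communities are merged. For each pair $(k,k')$, the vector $\mu_k-\mu_{k'}$ is within $16\varepsilon\lambda\ln n+2\varepsilon\le\lambda^2\varepsilon$ of the subspace $V+\ker J$. This subspace has dimension $r_1\le2L(1+\lambda^9)$.

By A2, all but $s$ squared singular values of the matrix with rows $\mu_k$ are at least $\varsigma^2=\sigma^2n/(\kappa K)$. The pairs are disjoint, so, by interlacing, the same is true for the matrix of the $q$ differences. The Eckart–Young theorem and (6) give
$$(q-s-r_1)\varsigma^2\le q\lambda^4\varepsilon^2\le q\varsigma^2/2.$$
Hence $q\le2(s+r_1)$, and the merged communities contain at most $6\kappa(s+r_1)n/K$ nodes. ∎

### 7.4 Supplementary statements and their proofs

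**Proof of Lemma 3.** We cover the rows in at most $N=\lceil4\ln n\rceil$ stages. At a stage with $m\ge1$ uncovered rows, run Algorithm 1 on them with $\varepsilon^2=4\Delta/m$. Consider the balls of radius $4\varepsilon$ centered at the projected rows. Choose, $K$ times in succession, the ball that contains the most uncovered rows, and make these rows a cell.

Suppose that $\|\Theta-\Gamma-\Lambda\|^2\le\Delta$ with $\Gamma+\Lambda\in\mathcal S(K,r)$, and let $V$ be the row space of $\Lambda$. At least $3m/4$ of the rows are within $\varepsilon$ of their flats $\Gamma_i+V$. By Lemma 2, some $K$ of the candidate balls cover at least $m/2$ rows. The greedy choice therefore covers at least $m/4$ rows, since otherwise each of its $K$ steps would have covered more than $m/(4K)$. Hence all rows are covered after $N$ stages.

Let $\tilde\Pi_1$ be the averaging over all cells, and let $J_1$ project onto the intersection of the ranges of the projectors from all stages. Then
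$$\mathrm{rank}(I-J_1)\le N\lambda^9r,\qquad\|(I-\tilde\Pi_1)\Theta J_1\|^2\le64N\Delta,$$
because each stage contributes at most $m(4\varepsilon)^2$. Construct $\tilde\Pi_2$ and $J_2$ from the columns in the same way. The lemma holds with
$$R=(I-\tilde\Pi_1)\Theta J_1+\tilde\Pi_1J_2\Theta(I-\tilde\Pi_2),$$
$$\tilde\Lambda=(I-\tilde\Pi_1)\Theta(I-J_1)+\tilde\Pi_1(I-J_2)\Theta(I-\tilde\Pi_2).\qquad∎$$

**Proof of Lemma 4.** Find a matrix $X'$ with $\|X'\|^2\le2E$ whose distinct rows have inner products within $2g^9E/n$ of the given numbers. This is a semidefinite program for the Gram matrix, and $X$ satisfies its linear constraints with slack. If no solution is found, return zero. Separating diagonal and off-diagonal terms, we obtain
$$\big|\,\|\Pi X\|^2-\|\Pi X'\|^2\big|\le5g^9E\quad\text{whenever all cells of $\Pi$ have size at least }g^{-9}.\tag{14}$$

For each power of two $t\in[gE/(16n),2E]$, put $t'=2^{13}t/g^2$. For a row $a$ with $\|X'_a\|^2\le t'$, define its *star* as the set of uncovered rows $i$ with $\langle X'_i,X'_a\rangle\ge t/8$. Make the largest star a cell, and repeat up to $k$ times, as long as this star has at least $g^{-9}$ elements. Among the averagings obtained for different $t$, return the one that maximizes $\|\hat\Pi X'\|$.

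Let $\Pi$ be as in the lemma. By (14), $\|\Pi X'\|^2\ge gE/2$. For a cell $Q$, let $\mu_Q$ be the mean of its rows of $X'$, and let $e_Q$ be their mean squared norm. The cells with $\|\mu_Q\|^2<ge_Q/16$ carry at most $gE/8$, and so do those with $\|\mu_Q\|^2<gE/(8n)$. Discard both kinds.

The other cells fall into $O(\ln n)$ classes $t\le\|\mu_Q\|^2<2t$. Since $g\le1/\lambda$, one class, with $k_0\le k$ cells and $m$ rows, satisfies
$$mt\ge2^{44}g^2E,\qquad m/k_0\ge g^{-13},\qquad e_Q\le32t/g.$$
In each of its cells, the Cauchy–Schwarz inequality shows that a fraction at least $t/(4e_Q)\ge g/128$ of the rows have a component at least $\sqrt t/2$ along $\mu_Q$. By Markov's inequality, a fraction at most $g/256$ have squared norm above $t'$. Call a row good if it has the first property and not the second. There are at least $gm/256$ good rows.

As long as fewer than $gm/512$ rows are covered, some cell contains at least $gm/(512k_0)$ uncovered good rows. Their mean has squared norm at least $t/4$. Hence one of them has average inner product at least $t/4$ with these rows, and its star contains a fraction at least $t/(8t')=2^{-16}g^2$ of them. The largest star therefore has at least $2^{-25}g^3m/k_0\ge g^{-9}$ elements.

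It follows that the procedure covers at least $2^{-25}g^3m$ rows. The mean of every star has squared norm at least $(t/8)^2/t'=2^{-19}g^2t$. Thus $\|\hat\Pi X'\|^2\ge2^{-44}g^5mt\ge g^7E$, and (14) completes the proof. ∎

**Lemma 5.** *Let $M$ have at most $n$ rows, of the form $M_i=\mu_{z(i)}-\mu'_{z'(i)}$, where $z$ and $z'$ take at most $k$ values each. Then, for every $X$,*
$$\langle X,M\rangle\le\lambda^2\|M\|\max_\Pi\|\Pi X\|,$$
*where the maximum is over $k$-averagings.*

**Proof.** Denote the maximum by $\beta$. Since $\|X_i\|\le\beta$, the rows with $\|M_i\|\le\|M\|/n$ contribute at most $\beta\|M\|$. Divide the other rows into $O(\ln n)$ classes $\delta/2<\|M_i\|\le\delta$.

In each class, apply Lemma 1 to the points $\mu_{z(i)}$ with gap $2\delta$ and $\eta=1$. Call the retained rows a layer, and repeat on the rest. This produces $O(\ln^2n)$ layers in all.

Within a layer, rows with the same value of $z$, or of $z'$, have points at most $2\delta$ apart and so belong to one group. Let $o_i$ be the center of the group of row $i$, and write
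$$M_i=(\mu_{z(i)}-o_i)-(\mu'_{z'(i)}-o_i).$$
On the layer, the first term depends only on $z(i)$ and the second only on $z'(i)$. Both have norm at most $(4\ln n+1)\delta\le10\|M_i\|\ln n$. Hence the restriction $M'$ of $M$ to the layer is a difference of two matrices, each fixed by a $k$-averaging and of norm at most $10\|M'\|\ln n$. This gives $\langle X,M'\rangle\le20\beta\|M'\|\ln n$. Sum over the layers by the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *Consider a run of Algorithm 2 with $v\chi\le n^2$, where $\chi=\chi(K,r)$. Let $\hat G$ be a fresh sample, let $\bar G$ be its mean given everything read before, and put $\Xi=\hat G-\bar G$. Each of the following holds with conditional probability at least $1-n^{-10}$.*

*(i) For all projectors of types (a)–(c), with $R$ any of the residuals of the current round, $\|\mathcal P\Xi\|^2\le\lambda^Cv\chi$.*

*(ii) Let $K\ge1$, and let $\Pi'$ be an averaging, possibly the identity, that is determined before the sample is drawn. The inner products of distinct rows of $\hat G\Pi'$ differ from those of $\bar G\Pi'$ by at most $\lambda^Cv\sqrt n$. The same is true with rows and columns interchanged.*

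**Proof.** Note that $v\le n$, and that $v\le\sqrt n$ if $K\ge1$. Put $w=\lambda v/p$. Conditionally, the entries of $\Xi$ are independent and centered. The entries of both $\hat G$ and $\Xi$ have absolute values and second moments at most $w$.

(i) The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\mathbb P\{\|\Xi\|_{op}\ge t\}\le2n\exp\{-t^2/(2wn+2wt/3)\}.$$
Hence, for type (a), $\|\Xi F\|^2\le\bar r\lambda^2(wn+w^2)\le\lambda^Cvnr$.

For a fixed $\mathcal P$ of rank $d$, the function $\|\mathcal P\Xi\|$ is convex and $1$-Lipschitz in $\Xi$, and its mean is at most $\sqrt{wd}$. By the concentration inequality for convex functions (Boucheron, Lugosi and Massart, 2013, Theorem 6.10), it exceeds $\sqrt{wd}+t$ with probability at most $\exp\{-t^2/(8w^2)\}$.

If $K\ge1$, there are at most $e^{\lambda n}$ projectors of types (b) and (c), all of rank at most $n+\bar K^2$. A union bound gives
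$$\|\mathcal P\Xi\|^2\le2w(n+\bar K^2)+\lambda^2w^2n\le\lambda^Cv\chi.$$
If $K=0$, there is one such projector, of rank at most one, and the bound is $\lambda w^2\le\lambda^Cvn$.

(ii) For $i\ne i'$, the difference of the inner products equals
$$\langle\Xi_i,\hat G_{i'}\Pi'\rangle+\langle\Xi_{i'},\bar G_i\Pi'\rangle.$$
In each term, the second vector is independent of the first and has entries bounded by $w$. Its squared norm is at most $2wn+\lambda w^2$; for $\hat G_{i'}\Pi'$, this follows from Bernstein's inequality applied to $\sum_j\hat G_{i',j}^2$. A second application of Bernstein's inequality, with a union bound over $i$ and $i'$, bounds the difference by $\lambda^2(w\sqrt n+w^2)\le\lambda^Cv\sqrt n$. ∎
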